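\documentclass{scrartcl}

\usepackage[english]{babel}
\usepackage[utf8]{inputenc}
\usepackage{mathtools,amssymb,amsthm}
\usepackage{enumitem}
\setenumerate{label=\textup{(\roman*)},nosep}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\operatorname{Prob}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\one}{\mathbf 1}
\newcommand{\bD}{\boldsymbol D}
\newcommand{\Reg}{\mathcal R}

\begin{document}

\title{A Sharp Threshold for the Central Limit Theorem of Trajectory-Based Policy Optimization in Discounted Inventory Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small
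\noindent\textbf{Abstract.}
We study how far the central limit theorem for trajectory-based sample average approximation extends beyond parametric policy classes. The setting is an inventory model with discount factor $\gamma$, backlogging, independent demands whose common density is bounded above and away from zero on its supporting interval, and initial inventory at most the optimal base-stock level. The average cost of $N$ demand trajectories is minimized over all stationary order-up-to policies that are $L$-Lipschitz in the inventory level. We prove that the optimal value obeys the usual central limit theorem if and only if $\gamma^3L\le1$. For $\gamma^2L>1$, the in-sample gain from overfitting and the regret of a sample-optimal policy both have exact order $(N\log N)^{-2\kappa}$ in probability, where $\kappa=\log(1/\gamma)/\log(L/\gamma)$. The lower bound uses explicit sawtooth policies that approach the optimal policy uniformly but make the closed loop expanding. The upper bound uses a sharp entropy estimate for noisy iterates of a Lipschitz map.

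\medskip
\noindent\textbf{Key words.}
sample average approximation; policy optimization; inventory control; central limit theorem; lower bound; bracketing entropy
}

\section{Introduction}

Sample average approximation (SAA) can be applied to a discounted stochastic optimal control problem in two ways. Empirical dynamic programming (DP) inserts the empirical noise distribution into the DP equation. Trajectory-based policy optimization minimizes the average cost of $N$ sampled noise trajectories over a class of policies. Chen, Isik, and Milz \cite{CIM} prove a central limit theorem (CLT) for each method. Their trajectory-based CLT requires a finite-dimensional policy class, and in their inventory application it is the class of base-stock policies. One reason to optimize over trajectories, however, is that it permits flexible policy classes \cite{Alvo,Madeka}.

This paper asks how much the policy class can be enlarged in the same inventory model. We take the class $\Pi_L$ of all $L$-Lipschitz maps from the inventory level to an order-up-to target. There are good reasons to expect the CLT for every $L$. The class contains the optimal policy, which is constant. It is a Donsker class, because the state is one-dimensional. The demand has a density, and the optimally controlled system forgets its state in one period. We show that the CLT nevertheless holds exactly when
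\[
\gamma^3L\le1,
\]
where $\gamma$ is the discount factor. Here we assume that the demand density is bounded above and away from zero on its support, and that the initial inventory does not exceed the optimal base-stock level. For $\gamma=0.99$, the CLT already fails at $L=1.04$.

The following heuristic explains the exponent three. Add to the optimal policy a sawtooth with slopes close to $\pm L$ and small height $a$. This raises the expected cost by about $a^2$. It also multiplies small differences in inventory by $L$ in each period. Now add $N$ bumps of height about $1/N$, each of which can be switched on or off. The first demand of a sampled trajectory determines which bump it meets. After $T$ periods, where $L^T\approx aN$, the effect of the bump has grown to size $a$. The switches can therefore be set so that the inventory in period $T$ anticipates the sampled demand of that period. The average cost falls by about
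\[
\gamma^Ta-a^2 .
\]
The two terms balance when $a\approx\gamma^T$, that is, when $(L/\gamma)^T\approx N$. The resulting gain is about
\begin{equation}\label{eq:kappa}
N^{-2\kappa},\qquad\text{where}\qquad \kappa\coloneqq\frac{\log(1/\gamma)}{\log(L/\gamma)},
\end{equation}
and this dominates $N^{-1/2}$ precisely when $\gamma^3L>1$.

The main difficulty is that this calculation misses a logarithmic factor, and that factor decides the case $\gamma^3L=1$. The sawtooth and the bumps share one Lipschitz constant. A policy that expands at the full rate for $T$ periods can spend only a fraction $1/T$ of its slope on bumps. We prove that this trade-off binds every Lipschitz policy near the optimum. It replaces $N$ by $N\log N$ in \eqref{eq:kappa}.

\subsection{Contributions}

Under the assumptions just stated, we obtain three results.
\begin{enumerate}
\item The SAA optimal value over $\Pi_L$ satisfies the CLT of \cite[Corollary~4.4]{CIM} if $\gamma^3L\le1$. If $\gamma^3L>1$, its error multiplied by $N^{1/2}$ tends to $-\infty$ in probability. The negative statement also covers the Beta demand used in the numerical example of \cite{CIM}.
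\item For $L>1$ with $\gamma^2L\ne1$, we find the exact order in probability of the overfitting gain and of the regret. It is $N^{-2/3}$ if $\gamma^2L<1$, and $(N\log N)^{-2\kappa}$ if $\gamma^2L>1$.
\item We identify what causes the failure. It disappears for every fixed finite horizon, and for every policy class that is compact in $C^1$ and contains the optimal policy. The threshold also differs from the one for the Donsker property of the trajectory costs, which fails as soon as $\gamma^2L>1$.
\end{enumerate}

\subsection{Related literature}

\paragraph{Limit theorems for SAA.}
The closest work is \cite{CIM}, from which we take the model and the trajectory-based formulation. Its Proposition~3.1 builds on the classical CLT for SAA optimal values \cite[Theorem~5.7]{SDR}. Finite-horizon empirical DP is treated in \cite{MilzShapiro}, and data-driven $(s,S)$ policies in \cite{Zhang}. CLTs for optimal values over infinite-dimensional sets of open-loop controls appear in \cite{Aronna,JaveedMilz}. The standard route to an optimal-value CLT is a functional CLT for the objective. For $\gamma^{-2}<L\le\gamma^{-3}$, no such functional CLT holds in our problem.

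\paragraph{Learning policies from trajectories.}
Ng and Jordan \cite{NgJordan} prove uniform convergence of policy values computed on fixed noise trajectories, under Lipschitz and pseudo-dimension conditions. They also show that a badly chosen simulator can destroy uniform convergence. Xie, Ma, and Xin \cite{Xie} give nearly tight generalization bounds for base-stock, $(s,S)$, and nonstationary base-stock policies over a finite horizon. These classes are finite-dimensional, and the bounds have order $N^{-1/2}$ in $N$. We are not aware of an earlier threshold or exact rate for a nonparametric class of inventory policies over an infinite horizon.

\paragraph{Expanding closed loops.}
Sensitive dependence on the state is known to hamper pathwise gradients \cite{Parmas}. Wang, Herbert, and Gao \cite{Wang} relate the H\"older exponent of a discounted policy objective to the ratio of $\log(1/\gamma)$ to a Lyapunov exponent; see also \cite{Harder}. The same competition between discounting and expansion enters \eqref{eq:kappa}. Our question is statistical, and the expansion is absent under the optimal policy. It is introduced by the minimization.

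\paragraph{Complexity of compositions.}
Iterating a sawtooth is a familiar way to build complicated functions \cite{Telgarsky}. The entropy of compositions of expanding maps can grow exponentially with their number \cite{Sonoda}. We need the exact order when a single map is iterated with noise. The passage from entropy to rates uses standard tools, namely Sudakov minoration \cite{Talagrand} and bracketing and peeling \cite{VW}.

\subsection{Outline}

Section~\ref{sec:model} introduces the model and states the limit theorems. Section~\ref{sec:loop} states the two closed-loop estimates behind them, and Section~\ref{sec:discussion} discusses limitations. The appendices contain the proofs.

\section{Inventory control with Lipschitz policies}
\label{sec:model}

\subsection{Model assumptions and policy class}

We use the post-order formulation of \cite[Section~4]{CIM}. The demands $\bD=(D_0,D_1,\ldots)$ are independent with common distribution function $H$, and they take values in $[0,1]$. The upper limit $1$ is a choice of units, which does not affect Lipschitz constants of policies. Fix $\gamma\in(0,1)$ and an initial inventory $x_0\le1$. A policy is a map $\pi$ from $\mathcal X\coloneqq[\min\{x_0,-1\},1]$ to $[0,1]$. It generates the post-order inventories $y_t$ and the states $x_t$ through
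\[
y_t=\max\{x_t,\pi(x_t)\},\qquad x_{t+1}=y_t-D_t .
\]
With ordering, backlog, and holding costs $c,b,h\ge0$, the realized cost is
\begin{equation}\label{eq:J}
J(\pi;\bD)\coloneqq\sum_{t\ge0}\gamma^t\bigl(c(y_t-x_t)+b[D_t-y_t]_++h[y_t-D_t]_+\bigr).
\end{equation}

\begin{assumption}[Inventory model]\label{ass:model}
(i) We have $b>c$ and $c+h>0$.
(ii) The function $H$ is strictly increasing on $[0,1]$ and has a density $p\le\overline p<\infty$. On some subinterval of positive length, $p\ge\underline p>0$.
(iii) We have $x_0\le x^\star$, where
\[
x^\star\coloneqq H^{-1}(q),\qquad q\coloneqq\frac{b-(1-\gamma)c}{b+h}\in(0,1).
\]
\end{assumption}

The constant policy $\pi^\star\equiv x^\star$ is optimal, so the optimal value is $V(x_0)=\E[J(\pi^\star;\bD)]$. Our upper bounds need one more condition.

\begin{assumption}[Positive density]\label{ass:positive}
The bound $p\ge\underline p$ holds on all of $[0,1]$.
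\end{assumption}

For $L\ge0$, let $\Pi_L$ be the set of $L$-Lipschitz policies. Thus $\Pi_0$ is the class of base-stock policies. Given independent copies $\bD^{(1)},\ldots,\bD^{(N)}$ of $\bD$, we set
\[
\hat J_N(\pi)\coloneqq\frac1N\sum_{i=1}^NJ(\pi;\bD^{(i)}),
\qquad
\hat\vartheta_N\coloneqq\min_{\pi\in\Pi_L}\hat J_N(\pi).
\]
The set $\Pi_L$ is compact in the sup norm, and $J$ is bounded and continuous in $\pi$. Hence measurable minimizers exist, and $\hat\pi_N$ denotes an arbitrary one. We define the \emph{overfitting gain} and the \emph{regret} by
\[
G_N\coloneqq\hat J_N(\pi^\star)-\hat\vartheta_N\ge0,
\qquad
\Reg(\pi)\coloneqq\E[J(\pi;\bD)]-V(x_0).
\]
The error of the SAA optimal value splits as
\begin{equation}\label{eq:split}
\hat\vartheta_N-V(x_0)=\bigl(\hat J_N(\pi^\star)-V(x_0)\bigr)-G_N .
\end{equation}
The first term is a centered sample mean. Its summands have variance $\sigma^2_{\pi^\star,\gamma}(x_0)\coloneqq\operatorname{Var}(J(\pi^\star;\bD))$.

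\subsection{Threshold for the CLT and exact rates}

The proofs for this section are in Appendix~\ref{app:model}. The symbol $\rightsquigarrow$ stands for convergence in distribution.

\begin{theorem}[Threshold]\label{thm:threshold}
Let Assumption~\ref{ass:model} hold.
\begin{enumerate}
\item If $\gamma^3L>1$, then $N^{1/2}(\hat\vartheta_N-V(x_0))\to-\infty$ in probability.
\item If $\gamma^3L\le1$ and Assumption~\ref{ass:positive} holds, then
\[
N^{1/2}\bigl(\hat\vartheta_N-V(x_0)\bigr)\rightsquigarrow\mathcal N\bigl(0,\sigma^2_{\pi^\star,\gamma}(x_0)\bigr).
\]
\end{enumerate}
\end{theorem}

In case (i), every interval of length $O_p(N^{-1/2})$ that contains $\hat\vartheta_N$ misses $V(x_0)$ with probability tending to one.

The threshold follows from the exact order of $G_N$. For $L>1$ with $\gamma^2L\ne1$, and with $\kappa$ from \eqref{eq:kappa}, let
\[
r_N\coloneqq
\begin{cases}
N^{-1/3}&\text{if }\gamma^2L<1,\\
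(N\log N)^{-\kappa}&\text{if }\gamma^2L>1.
\end{cases}
\]
In the second case $\kappa<1/3$, and $\kappa=1/4$ exactly when $\gamma^3L=1$. We write $X_N\asymp_p a_N$ if $\liminf_N\Prob\{a_N/K\le X_N\le Ka_N\}\to1$ as $K\to\infty$.

\begin{theorem}[Exact rates]\label{thm:rates}
Let Assumption~\ref{ass:model} hold, and let $L>1$ with $\gamma^2L\ne1$. There is a constant $c_0>0$ such that
\begin{equation}\label{eq:lower}
\Prob\{G_N\ge c_0r_N^2\}\to1 .
\end{equation}
If Assumption~\ref{ass:positive} holds as well, then
\[
G_N\asymp_p r_N^2\qquad\text{and}\qquad\Reg(\hat\pi_N)\asymp_p r_N^2 .
\]
\end{theorem}

For example, take $L=2$. The exponent $2\kappa$ is about $0.26$ for $\gamma=0.9$ and about $0.03$ for $\gamma=0.99$. For each $L>1$ it tends to zero as $\gamma\uparrow1$.

\begin{remark}[Comparison with empirical DP]
Over base-stock policies, the limiting variance of trajectory-based SAA is smaller than that of empirical DP by the factor $(1-\gamma)/(1+\gamma)$; see \cite[Section~4.4]{CIM}. By Theorem~\ref{thm:threshold}, this comparison remains valid up to $L=\gamma^{-3}$ under Assumptions~\ref{ass:model} and~\ref{ass:positive}. For larger $L$, empirical DP is better by a power of $N$. It needs only the first demand of each trajectory, places no restriction on the policy, and has error $O_p(N^{-1/2})$ by \cite[Proposition~4.2]{CIM}.
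\end{remark}

\subsection{Horizon, smoothness, and the Donsker property}

The failure of the CLT needs both a long horizon and policies whose slope can change quickly. By \emph{truncation at $\overline T$} we mean that the sum in \eqref{eq:J} is restricted to $t\le\overline T$ and the usual salvage term $-\gamma^{\overline T+1}cx_{\overline T+1}$ is added. The policy $\pi^\star$ remains optimal.

\begin{proposition}[Horizon and smoothness]\label{prop:cause}
Let Assumptions~\ref{ass:model} and~\ref{ass:positive} hold.
\begin{enumerate}
\item Under truncation at a fixed $\overline T\ge1$, we have $G_N=O_p(N^{-2/3})$ for every $L$.
\item If $\gamma^2L>1$, then \eqref{eq:lower} remains true under truncation at any $\overline T_N\ge\log N/\log L$.
\item If the horizon is infinite and $\Pi_L$ is replaced by a policy class that contains $\pi^\star$ and is compact in $C^1(\mathcal X)$, then $G_N=O_p(N^{-2/3})$.
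\end{enumerate}
\end{proposition}

By \eqref{eq:split}, the CLT holds in cases (i) and (iii), however large the slopes are. The next result shows that a functional CLT for $\hat J_N$ cannot locate the threshold.

\begin{proposition}[Donsker property]\label{prop:donsker}
Let Assumption~\ref{ass:model} hold and let $L>1$. The class $\{J(\pi;\cdot):\pi\in\Pi_L\}$ is Donsker for the law of $\bD$ if $\gamma^2L<1$. It is not Donsker if $\gamma^2L>1$.
\end{proposition}

\section{Amplification in the closed loop}
\label{sec:loop}

From now on, Assumption~\ref{ass:model} is in force, $L>1$ unless stated otherwise, and the costs are scaled so that $b+h=1$. Constants, including those hidden in $\lesssim$, $\gtrsim$, and $\asymp$, may depend on the model, on $\gamma$, and on $L$. For a random variable, $\|\cdot\|_2$ is the root mean square.

\subsection{Deviations from the base-stock level}

Let $z_0\coloneqq x_0-x^\star\le0$. For a bounded Lipschitz function $\phi:\mathbb R\to\mathbb R$, we define
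\begin{equation}\label{eq:recursion}
e_0^\phi\coloneqq\phi(z_0),\qquad e_{t+1}^\phi\coloneqq\phi(e_t^\phi-D_t),\qquad S(\phi)\coloneqq\sum_{t\ge0}\gamma^t\ell(e_t^\phi,D_t),
\end{equation}
where
\[
\ell(e,d)\coloneqq\int_0^e\bigl(\one\{d<x^\star+v\}-q\bigr)\,\mathrm dv .
\]
For $\pi\in\Pi_L$, let $\phi_\pi(z)\coloneqq\max\{z,\pi(x^\star+z)-x^\star\}$ on $\mathcal X-x^\star$, extended to $\mathbb R$ by constants. This function is $L$-Lipschitz and bounded by one, and $e_t^\pi\coloneqq e_t^{\phi_\pi}$ equals $y_t-x^\star$. Substituting $x_{t+1}=y_t-D_t$ into \eqref{eq:J} gives
\[
J(\pi;\bD)=-cx_0+\sum_{t\ge0}\gamma^t\bigl([y_t-D_t]_+-qy_t+(b+\gamma c)D_t\bigr).
\]
Since $y_t\equiv x^\star$ under $\pi^\star$, it follows that
\begin{equation}\label{eq:identity}
J(\pi;\bD)-J(\pi^\star;\bD)=S(\phi_\pi).
\end{equation}

The loss $\ell$ is $1$-Lipschitz in $e$ and vanishes at $e=0$. We write $\ell(e,d)=e\,\zeta(d)+\tilde\ell(e,d)$ with $\zeta(d)\coloneqq\one\{d<x^\star\}-q$. Then $\E[\zeta(D_t)]=0$, and
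\begin{equation}\label{eq:remainder}
|\tilde\ell(e,d)-\tilde\ell(e',d)|\le|e-e'|\,\one\{|d-x^\star|\le s\}\qquad\text{whenever }|e|,|e'|\le s .
\end{equation}
The deviation $e_t^\pi$ is independent of $D_t$, and $x^\star+e_t^\pi\in[0,1]$. Under Assumption~\ref{ass:positive}, we therefore have
\begin{equation}\label{eq:growth}
\Reg(\pi)\ge\frac{\underline p}{2}\sum_{t\ge0}\gamma^t\|e_t^\pi\|_2^2 .
\end{equation}

\subsection{A packing and a matching entropy bound}

The amount of overfitting depends on how many different random variables $e_T^\pi$ can be produced by policies near $\pi^\star$. The next two results, proved in Appendix~\ref{app:loop}, count them.

\begin{proposition}[Sawtooth packing]\label{prop:packing}
There are constants $c_1\in(0,1]$, $C_1$, and an integer $T_0$ with the following property. Let $T\ge T_0$ and $M\ge C_1L^T$ be integers, and put $a\coloneqq L^T/(TM)$. Then there is a set $\mathcal P\subset\Pi_L$ of at least $2^{M/8}$ policies such that, for all distinct $\pi,\pi'\in\mathcal P$,
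\begin{enumerate}
\item $\|\pi-\pi^\star\|_\infty\le C_1a$, and $0\le e_t^\pi\le C_1a$ and $|e_t^\pi-e_t^{\pi'}|\le C_1aL^{t-T}$ for all $t\ge0$;
\item $\Prob\{|e_T^\pi-e_T^{\pi'}|\ge c_1a\}\ge c_1$.
\end{enumerate}
\end{proposition}

\begin{proposition}[Entropy of noisy iterates]\label{prop:entropy}
Let Assumption~\ref{ass:positive} hold. There is a constant $C$ such that, for all integers $T\ge0$, all $B\in(0,1/4]$, and all $\rho\in(0,1]$, the $L$-Lipschitz functions $\phi:\mathbb R\to[-B,B]$ can be partitioned into at most
\[
\exp\Bigl(\frac{CL^T}{\rho}\Bigl(\frac1{T+1}+B\Bigr)\Bigr)
\]
classes $\mathcal C$, each of which satisfies $\bigl\|\sup_{\phi,\psi\in\mathcal C}|e_T^\phi-e_T^\psi|\bigr\|_2\le\rho$.
\end{proposition}

In Proposition~\ref{prop:packing} we have $a\lesssim1/T$. With $B\asymp\rho\asymp a$, both propositions thus give entropy of order $L^T/(Ta)$. A covering in the sup norm gives only the upper bound $L^T/a$. The additional factor $1/T$ produces the logarithm in $r_N$.

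\section{Discussion}
\label{sec:discussion}

Under Assumptions~\ref{ass:model} and~\ref{ass:positive}, the trajectory-based CLT of \cite{CIM} extends from base-stock policies to $L$-Lipschitz policies up to $L=\gamma^{-3}$, and no further. Consequently, the finite-dimensional class in \cite[Proposition~3.1]{CIM} cannot simply be replaced by a compact Donsker class of policies that contains the optimal one. A general extension has to account for the closed loops that the class can create near the optimum.

Our statements are asymptotic for fixed $\gamma$ and $L$, and we have not tracked the constants. They concern global minimizers of the SAA problem, so they do not say whether a gradient method finds the overfitting policies. We have not determined the exact order of $G_N$ at $\gamma^2L=1$, although Theorem~\ref{thm:threshold} covers that point. It also remains open whether the upper bounds hold for densities that vanish at the ends of their support, and where the threshold lies for time-dependent policies.

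\appendix

\section{Proofs for Section~\ref{sec:loop}}
\label{app:loop}

\begin{proof}[Proof of Proposition~\ref{prop:packing}]
\emph{Construction.}
Choose a closed interval $I\subset[-1,0]\setminus\{z_0\}$ of length $\theta\in(0,1/(8\overline p)]$ on which the density of $-D_0$ is at least $\underline p$. Divide $I$ into $M$ equal cells. For $\omega\in\{0,1\}^M$, let $g_\omega$ vanish outside $I$, and on the $j$th cell let it equal $\omega_j$ times the distance to the boundary of that cell. Put
\[
\lambda\coloneqq L\Bigl(1-\frac1T\Bigr),\qquad
\delta\coloneqq\frac{L\theta}{2TM},\qquad
\varepsilon\coloneqq\Bigl(1+\frac{16\overline p}{(L-1)^2}\Bigr)\delta L^T ,
\]
so that $\delta L^T$ and $\varepsilon$ are constant multiples of $a$. We define
\[
\psi_\omega(z)\coloneqq\lambda\dist(z,z_0+2\varepsilon\mathbb Z)+\frac LTg_\omega(z),
\qquad
\pi_\omega(x)\coloneqq x^\star+\psi_\omega(x-x^\star).
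\]
The second summand of $\psi_\omega$ takes values in $[0,\delta]$. The function $\psi_\omega$ is $L$-Lipschitz, vanishes at $z_0$, and takes values in $[0,2L\varepsilon]$.

Let $\lambda_0\coloneqq(1+L)/2$, and fix an integer $k\ge1$ with $\lambda_0^k\ge4/(\lambda_0-1)$. Choose $T_0\ge k+2$ so that $\lambda\ge\lambda_0$ for $T\ge T_0$. Since $T\varepsilon\asymp L^T/M\le1/C_1$, we can take $C_1\ge8$ so large that
\[
2L\varepsilon\le1-x^\star\qquad\text{and}\qquad2\overline pLT\varepsilon\le1/8 .
\]
Then $\pi_\omega\in\Pi_L$. By the Varshamov--Gilbert bound \cite[Lemma~2.9]{Tsybakov}, there are at least $2^{M/8}$ words $\omega$ any two of which differ in at least $M/8$ places. Let $\mathcal P$ consist of the corresponding policies.

(i) Under $\pi_\omega$, we have $e_0=0$ and $e_{t+1}=\max\{e_t-D_t,\psi_\omega(e_t-D_t)\}$. By induction, $0\le e_t\le2L\varepsilon$. Fix distinct $\pi,\pi'\in\mathcal P$ and let $\Delta_t\coloneqq|e_t^\pi-e_t^{\pi'}|$. Then $\Delta_{t+1}\le\lambda\Delta_t+\delta$, and so
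\begin{equation}\label{eq:delta-upper}
\Delta_t\le\delta L^t/(L-1).
\end{equation}
This proves (i), after enlarging $C_1$ if necessary.

(ii) We call period $t$ \emph{regular} if $D_t\ge2L\varepsilon$ and no point of $z_0+\varepsilon\mathbb Z$ lies strictly between the two arguments $e_t^\pi-D_t$ and $e_t^{\pi'}-D_t$. We call it \emph{clean} if, in addition, neither argument lies in $I$. In a regular period both arguments are nonpositive, so each maximum is attained by its second entry. The sawtooth is also affine between the arguments. Hence
\begin{equation}\label{eq:delta-lower}
\Delta_{t+1}\ge\lambda\Delta_t-\delta\quad\text{if $t$ is regular},
\qquad
\Delta_{t+1}=\lambda\Delta_t\quad\text{if $t$ is clean}.
\end{equation}

Condition on $D_0,\ldots,D_{t-1}$. The values of $D_t$ that put a grid point between the arguments have measure at most $\Delta_t$ in each interval of length $\varepsilon$. At most $2/\varepsilon$ such intervals are needed to cover $[0,1]$. By \eqref{eq:delta-upper}, the conditional probability that $t$ is not regular is at most
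\[
\chi_t\coloneqq2\overline pL\varepsilon+\frac{2\overline p\,\delta L^t}{(L-1)\varepsilon},
\qquad\text{and}\qquad\sum_{t<T}\chi_t\le\frac18+\frac18=\frac14 .
\]
Each period $t<T$ is therefore clean with conditional probability at least $3/4-2\overline p\theta\ge1/2$.

Now consider the event on which
\begin{itemize}[nosep]
\item $-D_0$ lies in the middle half of a cell where the two words differ,
\item the periods $1,\ldots,k$ are clean, and
\item the periods $k+1,\ldots,T-1$ are regular.
\end{itemize}
Its probability is at least $(\underline p\theta/16)\,2^{-k}\,(3/4)$. On this event $\Delta_1\ge\delta/2$, and hence $\Delta_{k+1}\ge\lambda_0^k\delta/2\ge2\delta/(\lambda-1)$. By \eqref{eq:delta-lower}, each regular period multiplies $\Delta_t-\delta/(\lambda-1)$ by at least $\lambda$. Since $\lambda^T\ge L^T/4$, we conclude that
\[
\Delta_T\ge\frac{\lambda^{T-k-1}\delta}{\lambda-1}\ge\frac{\delta L^T}{4L^{k+2}}\gtrsim a .
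\qedhere
\]
\end{proof}

The next proof uses two classical entropy bounds on an interval of length at most two. For every $\epsilon>0$, the $L$-Lipschitz functions bounded by one can be split into $\exp(C/\epsilon)$ sets of sup-norm diameter at most $\epsilon$; see \cite[Theorem~2.7.1]{VW}. The functions that vanish at a given point and have total variation at most $v$ can be covered by $\exp(Cv/\epsilon)$ brackets of $L^2$-size $\epsilon$. This follows from the bound for monotone functions \cite[Theorem~2.7.5]{VW} and the Jordan decomposition.

\begin{proof}[Proof of Proposition~\ref{prop:entropy}]
For $T=0$, it suffices to partition according to the value $\phi(z_0)$. Let $T\ge1$. It is enough to construct classes of width $\lesssim\rho$, since $\rho$ can then be divided by a constant. Put
\[
\tau\coloneqq\frac1{T+1}+B,\qquad\delta\coloneqq\rho L^{-T},\qquad k\coloneqq\lfloor T/2\rfloor .
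\]
We will use that $L^{-k}\lesssim\tau$ and $\tau/\delta\gtrsim\delta^{-1/2}\ge L^{T/2}$. Apart from $z_0$, all arguments of $\phi$ in \eqref{eq:recursion} lie in $\mathcal Z\coloneqq[-1-B,B]$.

\emph{Step 1: the defect of a map.}
Divide $[-1+B,-B]$ into $n\coloneqq\lceil1/(\delta L^k)\rceil$ closed cells $Q_i$ of equal length $w\le\delta L^k$. Writing $\osc_Q\phi\coloneqq\max_Q\phi-\min_Q\phi$, we set
\[
d_i(\phi)\coloneqq Lw-\osc_{Q_i}\phi\ge0,
\qquad
\eta(\phi)\coloneqq\sum_{i=1}^nd_i(\phi)\in[0,L].
\]
Choose $u\le v$ in $Q_i$ and a sign $s_i$ with $s_i(\phi(v)-\phi(u))=\osc_{Q_i}\phi$. Then
\[
\int_{Q_i}|\phi'-s_iL|=\int_{Q_i}(L-s_i\phi')
\le\bigl(L(v-u)-\osc_{Q_i}\phi\bigr)+2L\bigl(w-(v-u)\bigr)\le2d_i(\phi).
\]
Let $\sigma_s$ be the continuous function on $\mathcal Z$ that vanishes at $0$, has slope $s_iL$ on $Q_i$, and has slope zero elsewhere. Then $g\coloneqq\phi-\phi(0)-\sigma_s$ vanishes at $0$, and its total variation on $\mathcal Z$ is at most $2\eta(\phi)+4LB$.

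\emph{Step 2: the partition.}
We assign to each $\phi$ the following data:
\begin{enumerate}[label=(\alph*)]
\item the integer $j\ge0$ with $j\tau\le\eta(\phi)<(j+1)\tau$;
\item the signs $s_1,\ldots,s_n$;
\item the integer parts of $\phi(0)/\delta$ and $\phi(z_0)/\delta$;
\item a set of sup-norm diameter at most $\delta/\tau$ on $\mathcal Z$ that contains $\phi$;
\item a bracket of $L^2(\mathcal Z)$-size $(j+1)\delta$ that contains $g$.
\end{enumerate}
There are at most $L(T+1)+1$ choices in (a), $2^n$ in (b), and $(2+1/\delta)^2$ in (c), where $n\le2L^{-k}/\delta\lesssim\tau/\delta$. The two entropy bounds leave $\exp(C\tau/\delta)$ choices in each of (d) and (e), because $g$ has total variation $\lesssim(j+1)\tau$. Grouping functions with equal data thus yields at most $\exp(C\tau/\delta)$ classes, with a larger $C$.

Fix a class $\mathcal C$ and a member $\psi$. Let $e_t^-$ and $e_t^+$ be the infimum and supremum of $e_t^\phi$ over $\phi\in\mathcal C$, and let $\Delta_t\coloneqq e_t^+-e_t^-$. These are measurable functions of $D_0,\ldots,D_{t-1}$. It remains to show that $\|\Delta_T\|_2\lesssim\rho$.

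\emph{Step 3: the first $k$ periods.}
By (b), (c), and (e), there is a function $\Upsilon$ with $\|\Upsilon\|_{L^2(\mathcal Z)}\lesssim(j+1)\delta$ such that $|\phi-\psi|\le\Upsilon$ on $\mathcal Z$ for all $\phi\in\mathcal C$. The variables $\Gamma_t\coloneqq\sup_{\phi\in\mathcal C}|e_t^\phi-e_t^\psi|$ satisfy
\[
\Gamma_0\le\delta,\qquad\Gamma_{t+1}\le L\Gamma_t+\Upsilon(e_t^\psi-D_t).
\]
The density of $e_t^\psi-D_t$ is at most $\overline p$, and $\Delta_k\le2\Gamma_k$. Therefore
\begin{equation}\label{eq:phase-one}
\|\Delta_k\|_2\lesssim(j+1)\delta L^k .
\end{equation}

\emph{Step 4: the remaining periods.}
We show that a large defect slows the growth of $\Delta_t$ enough to offset the factor $j+1$. Let $Z_t\coloneqq[e_t^--D_t,e_t^+-D_t]\subset\mathcal Z$. By (d), we have $\Delta_{t+1}\le\osc_{Z_t}\psi+2\delta/\tau$. The oscillation is subadditive over adjacent intervals, so
\[
\osc_{Z_t}\psi\le L\Delta_t-\sum_{i=1}^nd_i(\psi)\one\{Q_i\subset Z_t\}.
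\]
A cell $Q_i=[u,u+w]$ lies in $Z_t$ exactly when $e_t^--u\le D_t\le e_t^+-u-w$. This range has length $[\Delta_t-w]_+$. It is contained in $[0,1]$ because $|e_t^\pm|\le B$ and $Q_i\subset[-1+B,-B]$.

Let $\E_t$ denote expectation given $D_0,\ldots,D_{t-1}$, and put $\beta\coloneqq\underline p\,j\tau/(2L)\le1/2$. On $\{\Delta_t\ge2w\}$, we obtain $\E_t[\osc_{Z_t}\psi]\le(1-\beta)L\Delta_t$. Since $0\le\osc_{Z_t}\psi\le L\Delta_t$, it follows that, whatever the value of $\Delta_t$,
\[
\E_t\bigl[(\osc_{Z_t}\psi)^2\bigr]\le L^2\bigl((1-\beta)\Delta_t^2+4w^2\bigr).
\]
Consequently,
\[
\|\Delta_{t+1}\|_2\le Le^{-\beta/2}\|\Delta_t\|_2+2Lw+2\delta/\tau .
\]
We iterate this from $k$ to $T$ and insert \eqref{eq:phase-one}. Because $\tau(T-k)\ge1/3$, we get
\[
\|\Delta_T\|_2\lesssim(j+1)e^{-\underline pj/(12L)}\,\delta L^T+L^{T-k}w+\frac{L^{-k}}{\tau}\,\delta L^T\lesssim\rho .
\qedhere
\]
\end{proof}

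\section{Proofs for Section~\ref{sec:model}}
\label{app:model}

For a function $f$ of the demand trajectory, $Pf$ denotes its expectation and $P_Nf$ its average over the $N$ sampled trajectories.

\subsection{Lower bound for the overfitting gain}

We use Sudakov minoration for Bernoulli processes \cite[Theorem~6.4.1]{Talagrand}. Suppose that $v_1,\ldots,v_m\in\mathbb R^N$ have pairwise Euclidean distances at least $s$ and entries bounded in absolute value by $u$. If $\boldsymbol\epsilon$ is a vector of independent symmetric signs, then
\begin{equation}\label{eq:sudakov}
\E\Bigl[\max_{l\le m}\langle\boldsymbol\epsilon,v_l\rangle\Bigr]\gtrsim\min\bigl\{s\sqrt{\log m},\,s^2/u\bigr\},
\end{equation}
with a universal constant.

\begin{lemma}\label{lem:gain}
There are constants $c_2,C_2>0$ with the following property. Let $T$, $M$, and $a$ be as in Proposition~\ref{prop:packing}, and let them depend on $N$ so that $M\le N$, $M\to\infty$, and $aN^{1/2}\to\infty$. Then, with probability tending to one,
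\[
G_N\ge c_2\gamma^Ta\sqrt{M/N}-C_2a^2 .
\]
\end{lemma}

\begin{proof}
Fix a subset $\mathcal P_0\subset\mathcal P$ of cardinality $\lceil e^{c_1M/32}\rceil$, and let $X_t(\pi)\coloneqq P_N[e_t^\pi\zeta(D_t)]$. By \eqref{eq:identity} and \eqref{eq:remainder}, every $\pi\in\mathcal P_0$ satisfies
\begin{equation}\label{eq:gain-split}
-G_N\le\sum_{t\ge0}\gamma^tX_t(\pi)+P_NU,
\qquad
U\coloneqq C_1a\sum_{t\ge0}\gamma^t\one\{|D_t-x^\star|\le C_1a\}.
\end{equation}
We have $PU\lesssim a^2$ and $U\lesssim a$. Since $aN^{-1/2}=o(a^2)$, Chebyshev's inequality gives $P_NU\lesssim a^2$ with probability tending to one.

Let $\mathcal G_t$ be generated by the demands of the periods before $t$ in all $N$ trajectories. If $\pi$ is a $\mathcal G_t$-measurable element of $\mathcal P_0$, then, given $\mathcal G_t$, the variable $X_t(\pi)$ is an average of independent centered terms. Hence
\begin{equation}\label{eq:martingale}
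\|X_t(\pi)\|_2\le C_1aN^{-1/2}.
\end{equation}

\emph{Periods before $T$.}
Let $\mathcal P_1$ be the $\mathcal G_T$-measurable set of all $\pi\in\mathcal P_0$ with $\sum_{t<T}\gamma^tX_t(\pi)\le a^2$. By \eqref{eq:martingale}, each fixed $\pi$ is excluded with probability $\lesssim1/(Na^2)$. By Markov's inequality, $|\mathcal P_1|\ge|\mathcal P_0|/2$ with probability tending to one.

\emph{Period $T$.}
Let $v_\pi\in\mathbb R^N$ list the values of $e_T^\pi$ on the sampled trajectories. It is $\mathcal G_T$-measurable. Fix two distinct policies in $\mathcal P_0$. By Proposition~\ref{prop:packing}(ii) and the Chernoff bound, their vectors differ by at least $c_1a$ in at least $c_1N/2$ entries, except with probability $e^{-c_1N/8}$. Since $|\mathcal P_0|^2\le4e^{c_1N/16}$, this holds for all pairs with probability tending to one.

Condition on $\mathcal G_T$, on the event that all pairs are separated in this way and $|\mathcal P_1|\ge|\mathcal P_0|/2$. Let $\tilde\pi$ minimize $X_T$ over $\mathcal P_1$. Off this event, let $\tilde\pi$ be a fixed element of $\mathcal P_0$. Put $\epsilon_i=1$ if $D_T^{(i)}$ exceeds the median of $H$, and $\epsilon_i=-1$ otherwise. Then $\E[-\zeta(D_T^{(i)})\mid\epsilon_i]=\min\{q,1-q\}\,\epsilon_i$. Jensen's inequality and \eqref{eq:sudakov}, with $s\asymp a\sqrt N$ and $u=C_1a$, give
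\[
\E[-X_T(\tilde\pi)\mid\mathcal G_T]
\gtrsim\frac1N\,\E\Bigl[\max_{\pi\in\mathcal P_1}\langle\boldsymbol\epsilon,v_\pi\rangle\Bigm|\mathcal G_T\Bigr]
\gtrsim a\sqrt{M/N}.
\]
Changing one demand $D_T^{(i)}$ changes $\min_{\mathcal P_1}X_T$ by at most $C_1a/N$. By the Efron--Stein inequality, the conditional variance of this minimum is $\lesssim a^2/N$. As $M\to\infty$, we obtain $-X_T(\tilde\pi)\ge c_2a\sqrt{M/N}$ with probability tending to one.

\emph{Periods after $T$.}
The policy $\tilde\pi$ is $\mathcal G_{T+1}$-measurable. By \eqref{eq:martingale}, $\sum_{t>T}\gamma^tX_t(\tilde\pi)\le a^2$ with probability tending to one. Taking $\pi=\tilde\pi$ in \eqref{eq:gain-split} completes the proof.
\end{proof}

\subsection{Local upper bound}

Assumption~\ref{ass:positive} holds throughout this subsection. Let $\mathcal F_r$ be the set of $L$-Lipschitz functions $\phi:\mathbb R\to\mathbb R$ with $\|\phi\|_{L^2(\mathbb R)}\le r$ and $|\phi(z_0)|\le r$. Comparing $|\phi|$ with a tent of slope $L$ shows that
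\begin{equation}\label{eq:sup}
\|\phi\|_\infty\le(3L/2)^{1/3}r^{2/3},\qquad\phi\in\mathcal F_r .
\end{equation}
In the next four lemmas, $r$ is positive and below a sufficiently small constant.

Small regret does not directly constrain a policy at states that $\pi^\star$ never visits. The first lemma shows that excursions far into those states can be ignored.

\begin{lemma}\label{lem:localize}
There are a constant $C_3\ge1$ and functions $W_r\ge0$ of the demand trajectory, with $PW_r\lesssim r^{8/3}$, such that the following holds. For each $\pi\in\Pi_L$ with $\Reg(\pi)\le r^2$, there is $\phi\in\mathcal F_{C_3r}$ with $|S(\phi_\pi)-S(\phi)|\le W_r$.
\end{lemma}

\begin{proof}
Write $\psi\coloneqq\phi_\pi$ and $e_t\coloneqq e_t^\pi$. The terms $t=0,1$ in \eqref{eq:growth} give
\[
|e_0|\lesssim r\qquad\text{and}\qquad\int_{e_0-1}^{e_0}\psi^2\lesssim r^2 .
\]
Let $m\le1$ be the maximum of $|\psi|$ on $[e_0-1,e_0]$. Then $|\psi|\ge m/2$ on a subinterval of length $m/(2L)$, so $m\lesssim r^{2/3}$. It follows that $|\psi|\le m_0$ on $[-1,0]\cup\{z_0\}$, where $m_0$ is a constant multiple of $r^{2/3}$.

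Put $B\coloneqq(1+L+L^2+L^3)m_0$, and call a demand \emph{extreme} if it lies outside $[B,1-B]$. We always have $|e_{s+1}|\le m_0+L|e_s|$. If $|e_s|\le B$ and $D_s$ is not extreme, then $e_s-D_s\in[-1,0]$ and $|e_{s+1}|\le m_0$. Let $\Omega_t$ be the event that four consecutive demands among $D_0,\ldots,D_{t-1}$ are extreme. Then $\Prob(\Omega_t)\le t(2\overline pB)^4$. Outside $\Omega_t$, induction gives $|e_s|\le B$ for all $s\le t$.

Now define
\[
\beta(z)\coloneqq\bigl[B-\dist\bigl(z,[-1-B,B]\cup\{z_0\}\bigr)\bigr]_+,
\qquad
\phi\coloneqq\max\{-\beta,\min\{\psi,\beta\}\}.
\]
The function $\phi$ is $L$-Lipschitz, with $|\phi|\le\min\{|\psi|,B\}$ and $\phi(z_0)=e_0$. The part of its support outside $[e_0-1,e_0]$ has measure at most $6B$. Hence $\|\phi\|_{L^2(\mathbb R)}^2\lesssim r^2+B^3\lesssim r^2$. Outside $\Omega_t$, we have $e_s^\phi=e_s$ for all $s\le t$. We can thus take $W_r\coloneqq2\sum_{t\ge0}\gamma^t\one_{\Omega_t}$.
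\end{proof}

By \eqref{eq:sup}, a map in $\mathcal F_r$ may have peaks much higher than $r$. The second lemma shows that it cannot steer many sampled trajectories onto them.

\begin{lemma}\label{lem:moments}
Uniformly in $t\ge0$ and $r\ge N^{-3/8}$,
\[
\sup_{\phi\in\mathcal F_r}P(e_t^\phi)^2\le\E\Bigl[\sup_{\phi\in\mathcal F_r}P_N(e_t^\phi)^2\Bigr]\lesssim r^2 .
\]
\end{lemma}

\begin{proof}
Only the second inequality needs proof. Let $\mathsf M\phi(z)\coloneqq\sup_{s>0}(2s)^{-1}\int_{z-s}^{z+s}|\phi|$. This function is $L$-Lipschitz and satisfies $|\phi|\le\mathsf M\phi\le\|\phi\|_\infty$. The Hardy--Littlewood inequality \cite[Chapter~I, Theorem~1]{Stein} gives $\|\mathsf M\phi\|_{L^2(\mathbb R)}\lesssim r$.

For $v\ne0$, average $|\phi|$ over the interval of radius $|v|/L$ around $z+v$. The average is at least $|\phi(z+v)|-|v|/2$, and the interval is contained in $[z-2|v|,z+2|v|]$. Therefore
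\[
|\phi(z+v)|\le|v|/2+2L\,\mathsf M\phi(z),
\]
which also holds for $v=0$. Taking $z=-D_t$ and $v=e_t^\phi$ yields
\begin{equation}\label{eq:contraction}
(e_{t+1}^\phi)^2\le\tfrac12(e_t^\phi)^2+8L^2\,\mathsf M\phi(-D_t)^2 .
\end{equation}
By \eqref{eq:sup}, the Lipschitz constant of $(\mathsf M\phi)^2$ is $\lesssim r^{2/3}$. Let $H_{N,t}$ be the empirical distribution function of the demands in period $t$. Integration by parts gives
\[
\sup_{\phi\in\mathcal F_r}P_N\bigl[\mathsf M\phi(-D_t)^2\bigr]\lesssim r^2+r^{2/3}\int_0^1|H_{N,t}-H| .
\]
The right-hand side has expectation at most $r^2+r^{2/3}N^{-1/2}\le2r^2$. The claim follows from \eqref{eq:contraction} and $|e_0^\phi|\le r$ by induction.
\end{proof}

We next use a bracketing inequality \cite[Lemma~3.4.2]{VW}. Suppose that all functions in a class satisfy $Pf^2<s^2$ and $|f|\le v$. Let $N_{[\,]}(\rho)$ be the $L^2(P)$-bracketing number of the class, and let $\mathcal J\coloneqq\int_0^s(1+\log N_{[\,]}(\rho))^{1/2}\,\mathrm d\rho$. Then
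\begin{equation}\label{eq:bracketing}
\E\Bigl[\sup_f|(P_N-P)f|\Bigr]\lesssim\frac{\mathcal J}{\sqrt N}+\frac{v\mathcal J^2}{s^2N}.
\end{equation}

\begin{lemma}\label{lem:period}
Let $A_t\coloneqq L^t((t+1)^{-1}+r^{2/3})$. Uniformly in $t\ge0$ and $r\ge N^{-3/8}$,
\[
\E\Bigl[\sup_{\phi\in\mathcal F_r}\bigl|(P_N-P)\ell(e_t^\phi,D_t)\bigr|\Bigr]\lesssim\min\bigl\{r,\sqrt{A_tr/N}\bigr\}.
\]
\end{lemma}

\begin{proof}
Put $f_\phi\coloneqq\ell(e_t^\phi,D_t)$, so that $|f_\phi|\le|e_t^\phi|$. The bound by $r$ follows from Lemma~\ref{lem:moments} and the Cauchy--Schwarz inequality.

For the other bound, let $f_\phi^v$ be $f_\phi$ clipped to $[-v,v]$. Both $\ell$ and clipping are $1$-Lipschitz. Proposition~\ref{prop:entropy} and \eqref{eq:sup} therefore give $\log N_{[\,]}(\rho)\lesssim A_t/\rho$ for the clipped class. Since $A_t\gtrsim1$, inequality \eqref{eq:bracketing} applies with $s\asymp r$ and $\mathcal J\lesssim\sqrt{A_tr}$. Moreover, $|f_\phi-f_\phi^v|\le(e_t^\phi)^2/v$. Using Lemma~\ref{lem:moments} once more, we bound the expectation by a constant times
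\[
\sqrt{\frac{A_tr}N}+\frac{vA_t}{rN}+\frac{r^2}v .
\]
For $v=r\sqrt{rN/A_t}$, the three terms are equal.
\end{proof}

We define
\[
\Psi_N(r)\coloneqq\sup\bigl\{|(P_N-P)S(\phi_\pi)|:\pi\in\Pi_L,\ \Reg(\pi)\le r^2\bigr\}.
\]

\begin{lemma}\label{lem:modulus}
Let $\gamma^2L\ne1$. For all large $N$, uniformly in $r\ge N^{-3/8}$,
\[
\frac{\E[\Psi_N(r)]}{r^2}\lesssim\frac{r_N}r+\Bigl(\frac{r_N}r\Bigr)^{3/2}+r^{2/3}.
\]
\end{lemma}

\begin{proof}
Lemmas~\ref{lem:localize} and~\ref{lem:period} give
\begin{equation}\label{eq:sum}
\E[\Psi_N(r)]\lesssim\Sigma+r^{8/3},
\qquad
\Sigma\coloneqq\sum_{t\ge0}\gamma^t\min\bigl\{r,\sqrt{A_tr/N}\bigr\}.
\end{equation}
If $\gamma^2L<1$, then $\Sigma\lesssim\sqrt{r/N}=r^2(r_N/r)^{3/2}$.

Let $\gamma^2L>1$, and write $\gamma=L^{-\alpha}$. Then $0<\alpha<1/2$ and $\kappa=\alpha/(1+\alpha)$. Put $\tau\coloneqq1/\log N+r^{2/3}$, and let $T$ be the largest integer with $\tau L^T\le rN$. Since $rN\ge N^{5/8}$, we have $T\gtrsim\log N$, and so $A_T\lesssim\tau L^T\le rN$. For $t\le T$, we have
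\[
\gamma^{2t}A_t\le(T-t+1)(\gamma^2L)^{t-T}\gamma^{2T}A_T .
\]
We use the second entry of the minimum for $t\le T$ and the first for $t>T$. This gives
\[
\Sigma\lesssim\gamma^Tr\lesssim r\Bigl(\frac\tau{rN}\Bigr)^\alpha\le r^{1-\alpha}(N\log N)^{-\alpha}+r^{1-\alpha/3}N^{-\alpha}.
\]
Here $(N\log N)^{-\alpha}=r_N^{1+\alpha}$, and $N^{-\alpha}\le r_N^{1+\alpha/3}$ for large $N$. Hence
\[
\Sigma/r^2\lesssim(r_N/r)^{1+\alpha}+(r_N/r)^{1+\alpha/3}.
\]
Both exponents lie in $[1,3/2]$, which proves the claim.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:threshold} and~\ref{thm:rates}}

\begin{proof}[Proof of Theorem~\ref{thm:rates}]
\emph{Lower bound for $G_N$.}
Let $c_3\coloneqq c_2/(2C_2)$. Lemma~\ref{lem:gain} gives $G_N\ge C_2a^2$ with probability tending to one, provided that its hypotheses hold and
\begin{equation}\label{eq:balance}
a\le c_3\gamma^T\sqrt{M/N}.
\end{equation}
If $\gamma^2L<1$, take $T=T_0$ and $M=\lceil KN^{1/3}\rceil$. For a large constant $K$, condition \eqref{eq:balance} holds, and $a\asymp N^{-1/3}$.

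If $\gamma^2L>1$, take $M=N$, and let $T$ be the largest integer with $(L/\gamma)^T\le c_3TN$. This inequality is \eqref{eq:balance}. Maximality gives
\begin{equation}\label{eq:T}
(L/\gamma)^T\asymp N\log N,\qquad T\sim\frac{\log N}{\log(L/\gamma)},\qquad a\asymp\gamma^T\asymp r_N .
\end{equation}
Also $L^T=aTN=o(N)$, and $aN^{1/2}\to\infty$ because $\kappa<1/3$. In both cases the hypotheses of Lemma~\ref{lem:gain} hold for large $N$, and \eqref{eq:lower} follows.

\emph{Upper bounds.}
Now let Assumption~\ref{ass:positive} hold. By \eqref{eq:identity},
\begin{equation}\label{eq:basic}
\Reg(\hat\pi_N)+G_N=(P-P_N)S(\phi_{\hat\pi_N}).
\end{equation}
The uniform law of large numbers applies because $\Pi_L$ is compact and $J$ is bounded and continuous in $\pi$. Thus $\Reg(\hat\pi_N)\to0$ in probability.

Fix a small $\bar r>0$ and $K\ge1$. If $r^2/4<\Reg(\hat\pi_N)\le r^2$, then \eqref{eq:basic} gives $\Psi_N(r)>r^2/4$. We apply Markov's inequality and Lemma~\ref{lem:modulus} to each $r=2^{-j}\bar r$, $j\ge0$, that exceeds $Kr_N$. Summing the resulting geometric series gives
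\[
\limsup_{N\to\infty}\Prob\{\Reg(\hat\pi_N)>K^2r_N^2\}\lesssim K^{-1}+\bar r^{2/3}.
\]
Since $\bar r$ is arbitrary, $\Reg(\hat\pi_N)=O_p(r_N^2)$. On $\{\Reg(\hat\pi_N)\le K^2r_N^2\}$, identity \eqref{eq:basic} gives $G_N\le\Psi_N(Kr_N)$. By Lemma~\ref{lem:modulus}, $G_N=O_p(r_N^2)$.

\emph{Lower bound for the regret.}
Fix $\theta\in(0,1)$, and note that $\theta r_N\ge N^{-3/8}$ for large $N$. If $\Reg(\hat\pi_N)\le\theta^2r_N^2$ and $G_N\ge c_0r_N^2$, then \eqref{eq:basic} gives $\Psi_N(\theta r_N)\ge c_0r_N^2$. By \eqref{eq:lower}, Markov's inequality, and Lemma~\ref{lem:modulus},
\[
\limsup_{N\to\infty}\Prob\{\Reg(\hat\pi_N)\le\theta^2r_N^2\}\lesssim\theta^{1/2}.
\]
Letting $\theta\downarrow0$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
The first term in \eqref{eq:split} satisfies the classical CLT. If $\gamma^3L>1$, then $2\kappa<1/2$, and \eqref{eq:lower} shows that $N^{1/2}G_N\to\infty$ in probability. This proves (i). For $L=\gamma^{-3}$, Theorem~\ref{thm:rates} gives $G_N=O_p((N\log N)^{-1/2})$. Since $G_N$ is nonnegative and nondecreasing in $L$, we have $N^{1/2}G_N=o_p(1)$ for all $L\in[0,\gamma^{-3}]$. This proves (ii).
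\end{proof}

\subsection{Proofs of Propositions~\ref{prop:cause} and~\ref{prop:donsker}}

\begin{proof}[Proof of Proposition~\ref{prop:cause}]
Under truncation, \eqref{eq:identity} and \eqref{eq:growth} hold with all sums restricted to $t\le\overline T$.

(i) By monotonicity we may assume $L>1$. The proof of Lemma~\ref{lem:localize} uses only the terms $t=0,1$ of \eqref{eq:growth}, so \eqref{eq:sum} holds with a finite sum. Hence $\Sigma\lesssim\sqrt{r/N}$, with a constant that depends on $\overline T$. The upper-bound argument for Theorem~\ref{thm:rates} now applies with $r_N=N^{-1/3}$.

(ii) By \eqref{eq:T}, we have $T\le\overline T_N$ for large $N$. The proof of Lemma~\ref{lem:gain} is unchanged if the periods after $\overline T_N$ are omitted.

(iii) Let $\Pi$ be the policy class, and let $I^\star\coloneqq[x^\star-1,x^\star]$. By \eqref{eq:growth} and continuity, a policy in $\Pi$ with zero regret equals $x^\star$ on $I^\star\cup\{x_0\}$. Its derivative then vanishes on $I^\star$.

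Choose $\epsilon>0$ so that the closed $\epsilon$-neighborhood $I_\epsilon$ of $I^\star$ lies in $\mathcal X$, and so that the derivative of every $\pi\in\Pi$ varies by at most $1/4$ over distances up to $\epsilon$. If $x_0\notin I^\star$, we also require $3\epsilon\le\dist(x_0,I^\star)$. By compactness, every $\pi\in\Pi$ with sufficiently small regret satisfies $|\pi-x^\star|\le\epsilon/2$ on $I^\star\cup\{x_0\}$, and its derivative is bounded by $1/4$ on $I^\star$.

Such a policy is $\frac12$-Lipschitz on $I_\epsilon$ and satisfies $|\pi-x^\star|\le\epsilon$ there. By induction, $|y_t-x^\star|\le\epsilon$ and $x_{t+1}\in I_\epsilon$ for all $t\ge0$. The restriction of $\pi$ to $I_\epsilon\cup\{x_0\}$ is $1$-Lipschitz. It therefore extends to a member of $\Pi_1$ with the same cost on every trajectory. By the uniform law of large numbers, this applies to the SAA minimizer over $\Pi$ with probability tending to one. On that event, the gain over $\Pi$ is at most the gain over $\Pi_{1/\gamma}$, which is $O_p(N^{-2/3})$ by Theorem~\ref{thm:rates}.
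\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:donsker}]
Let $\gamma^2L<1$, and choose $\beta\in(1/2,1]$ with $\gamma L^\beta<1$. By \eqref{eq:recursion}, we have $|e_t^\pi-e_t^{\pi'}|\lesssim\min\{1,L^t\|\pi-\pi'\|_\infty\}$. Hence $|J(\pi;\bD)-J(\pi';\bD)|\lesssim\|\pi-\pi'\|_\infty^\beta$. The costs thus satisfy $\log N_{[\,]}(\rho)\lesssim\rho^{-1/\beta}$. Their bracketing integral is finite, so they form a Donsker class \cite[Section~2.5.2]{VW}.

Let $\gamma^2L>1$. Apply Proposition~\ref{prop:packing} with large $T$ and $M=\lceil TL^T\rceil$, so that $a\asymp T^{-2}$. For distinct $\pi,\pi'\in\mathcal P$,
\[
J(\pi;\bD)-J(\pi';\bD)=\sum_{t\ge0}\gamma^t(e_t^\pi-e_t^{\pi'})\zeta(D_t)+\sum_{t\ge0}\gamma^t\bigl(\tilde\ell(e_t^\pi,D_t)-\tilde\ell(e_t^{\pi'},D_t)\bigr).
\]
The terms of the first sum are centered and orthogonal. By Proposition~\ref{prop:packing}(ii), its standard deviation is $\gtrsim\gamma^Ta$. By \eqref{eq:remainder}, Proposition~\ref{prop:packing}(i), and $\gamma L>1$, the root mean square of the second sum is
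\[
\lesssim a^{3/2}\sum_{t\ge0}\gamma^t\min\{1,L^{t-T}\}\lesssim a^{3/2}\gamma^T .
\]
For large $T$, we thus have at least $2^{M/8}$ costs whose pairwise differences have standard deviation $\gtrsim\gamma^Ta$. If the class were Donsker, its Gaussian limit would have a finite expected supremum. Sudakov's inequality for Gaussian processes \cite[Appendix~A.2]{VW} would then bound $\gamma^Ta\sqrt M$ uniformly in $T$. This is impossible, since $\gamma^Ta\sqrt M\asymp T^{-3/2}(\gamma^2L)^{T/2}\to\infty$.
\end{proof}

\end{document}
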